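\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{On the Order of Lyapunov-Krasovskii Functionals for Switched Positive Systems with Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov-Krasovskii functional has order $d$ if it is a sum or integral of terms that each involve at most $d$ past states. The functionals of Aleksandrov and Mason have order one. For discrete-time switched positive systems with one delay, we show that the worst factor by which functionals of order $d$ miss the stability boundary, over all dimensions, mode sets and delays, lies between $(d+1)^{1/(55d)}$ and $(d+1)^{1/d}$. With $l$ delays, the factor for order one is exactly $l+1$. We also give a fixed discrete-time system that is stable for every delay $m$ and needs order at least $m$. In continuous time, for each $d$ we construct a planar system that is stable for all delays, with a prescribed gain margin on the delayed term and in a prescribed finite sector, but has no functional of order $d$ for a certain delay.
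\end{abstract}

\section{Introduction}
\label{sec:intro}

Stability conditions for positive time-delay systems are usually obtained from Lyapunov-Krasovskii (L-K) functionals that add up separate contributions from the past states. For time-invariant linear systems nothing is lost by doing so. For switched systems, a sequence of papers has relaxed the resulting conditions by changing the individual contributions. We ask how far this process can go, and how much is gained if each term may couple several past states.

Inequalities between vectors, and the modulus $|x|$, are understood entrywise, and $v \gg 0$ means that all entries of $v$ are positive. We write $e_i$ for the standard basis vectors, $\mathbf{1}$ for their sum and $\EE$ for expectation. We study the systems
\begin{equation}\label{eq:ct}
\dot x(t)=A^{(\sigma)}f(x(t))+B^{(\sigma)}f(x(t-\tau))
\end{equation}
and
\begin{equation}\label{eq:dt}
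x(k+1)=A^{(\sigma)}f(x(k))+B^{(\sigma)}f(x(k-m))
\end{equation}
in $\RR^n$. The switching signal $\sigma$ is arbitrary, takes finitely many values and, in (\ref{eq:ct}), is piecewise constant. The matrices $B^{(s)}$ are nonnegative. The matrices $A^{(s)}$ are Metzler in (\ref{eq:ct}) and nonnegative in (\ref{eq:dt}). A nonlinearity $f$ is \emph{admissible} if it is continuous and diagonal with $x_if_i(x_i)>0$ for $x_i\neq 0$; in discrete time we also require $|f(x)|\le |x|$. The \emph{linear system} is the one with $f(x)=x$. The history of a solution is $x_t\in C([-\tau,0],\RR^n)$, or $x_k=(x(k),\ldots,x(k-m))$.

Haddad and Chellaboina \cite{HC} characterised the stability of non-switched positive linear delay systems by linear functionals. Sun and Wang \cite{SW} applied such functionals to (\ref{eq:ct}). Aleksandrov and Mason \cite{AM} relaxed their condition and treated further system classes. For (\ref{eq:dt}), they showed that if some $\nu\gg0$ satisfies
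\begin{equation}\label{eq:AM}
(A^{(s)}+B^{(r)}-I)^T\nu\ll0\quad\mbox{for all } s,r,
\end{equation}
then there is an L-K functional of the form
$$
\nu^T|x(k)|+\sum_{i=1}^m\mu^T|f(x(k-i))|.
$$
Diagonal quadratic functionals were constructed in \cite{AM14}, \cite{A18}, and common and mode-dependent diagonal functionals under weaker conditions in \cite{AM17}. All of these have order one in the following sense.

\begin{definition}
A functional on histories has \emph{order $d$} if it is a finite sum of terms, each an arbitrary function of the values of the history at $d$ or fewer fixed instants. In continuous time, pointwise limits of such sums are included.
\end{definition}

Thus a $d$-fold integral of any continuous function of $\theta_1,\ldots,\theta_d$ and $x(t+\theta_1),\ldots,x(t+\theta_d)$ has order $d$. So does every continuous polynomial functional of degree $d$, as one sees by piecewise linear interpolation of the history. The terms may depend on the delay and need not be separable in the coordinates of $x$. Functionals containing $\dot x$ are not considered.

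Our non-existence results use only the following property of an L-K functional $V$, and only for the linear system. In discrete time, $V(x_{k+1})\le V(x_k)$ in every mode, with strict inequality if $x(k)\ne0$. In continuous time, $V$ is continuous and
\begin{equation}\label{eq:dec}
V(x_t)+\int_0^t w(x(s))\,ds\le V(x_0)
\end{equation}
along all solutions, where $w$ is continuous and positive away from the origin. The functionals in our existence results are norms, and they decrease for every admissible $f$.

Converse theorems \cite{GLK}, \cite{HMS} provide L-K functionals for stable switched systems, but do not bound their order. For delay-free switched systems, there is no uniform bound on the degree of polynomial Lyapunov functions \cite{MBC}, or on the complexity of several other classes \cite{AJ}. Those examples say nothing about order, since every function of the present state has order one. Limitations of separable Lyapunov functions for nonlinear monotone systems are studied in \cite{DIRR}.

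In Section \ref{sec:ct} we show that, for planar linear systems (\ref{eq:ct}), functionals of any fixed order can underestimate the tolerable gain of the delayed term by an arbitrarily large factor. In Section \ref{sec:dt} we scale both matrices in (\ref{eq:dt}) and prove that the worst-case loss for order $d$, over all dimensions, is a factor $1+\Theta(d^{-1}\log d)$ as $d\to\infty$. We also find the exact factors for order one and for the conditions of \cite{AM}. Section \ref{sec:bd} shows that a stable system satisfying (\ref{eq:AM}) non-strictly may require almost the largest possible order.

The notion of order is borrowed from Minsky and Papert \cite{MP}. To bound it from below we use a standard device of complexity theory \cite{BIVW}. Two finitely supported random histories, or arrays, are \emph{$d$-equivalent} if their values at any $d$ or fewer positions have the same joint distribution. Clearly
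\begin{equation}\label{eq:equiv}
\EE V(X)=\EE V(Y)\quad\mbox{if $X,Y$ are $d$-equivalent and $V$ has order $d$.}
\end{equation}

\section{Switched Differential Systems with Time-Delay}
\label{sec:ct}

We need a qualitative variant of the ``one-in-a-box'' theorem of \cite{MP}, and we include a short proof.

\begin{lemma}\label{lem:box}
For all positive integers $q,d$ there are an integer $J$ and $d$-equivalent random arrays $b,b'\in\{0,1\}^{q\times J}$ such that all $q$ rows of $b$ are always nonzero, while $b'$ always has at most $d$ nonzero rows.
\end{lemma}

\textbf{Proof:}
For $t\in\{0,\ldots,J\}^q$, take a uniformly random array with $t_i$ ones in row $i$. The probability that prescribed positions, $k_i$ of them in row $i$, all contain ones is
$$
u_k(t)=\prod_{i=1}^q\binom{t_i}{k_i}\Big/\binom{J}{k_i}.
$$
Let $u(t)\in\RR^D$ list these numbers for $1\le k_1+\cdots+k_q\le d$. By inclusion-exclusion, two mixtures of such arrays are $d$-equivalent if they give the same mean value to $u(t)$. If $J\to\infty$ and $t/J\to p$, then $u(t)$ tends to the vector of monomials $U(p)=(p^k)_k$.

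Consider the points $p\in[0,1]^q$ with at most $d$ nonzero entries. A polynomial of degree at most $d$ that vanishes at all of them is zero, because each of its monomials involves at most $d$ variables. Hence there are such points $p^{(0)},\ldots,p^{(D)}$ for which the $U(p^{(j)})$ are affinely independent. Put $t^{(j)}=\lfloor Jp^{(j)}\rfloor$ and $\tilde t^{(j)}=\max(t^{(j)},\mathbf 1)$ entrywise. Both $u(t^{(j)})$ and $u(\tilde t^{(j)})$ tend to $U(p^{(j)})$. For large $J$, the barycentre of the $U(p^{(j)})$ is therefore a convex combination of the $u(\tilde t^{(j)})$, and also of the $u(t^{(j)})$. These two mixtures define $b$ and $b'$.

\begin{theorem}\label{thm:planar}
For every integer $d\ge1$ and every $\rho\ge1$ there is a system (\ref{eq:ct}) with $n=2$ and five modes such that:
\begin{itemize}
\item[(i)] even if the $B^{(s)}$ are multiplied by a factor in $[1,\rho]$, the origin is globally asymptotically stable for every $\tau\ge0$, every switching signal and every admissible $f$ with $|x|\le|f(x)|\le\rho|x|$;
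\item[(ii)] for some $\tau>0$, the linear system has no L-K functional of order $d$.
\end{itemize}
\end{theorem}

\textbf{Proof:}
Put $\gamma=1/(3\rho^2)$. For $v\in\RR^4$, $v\ge0$, let
$$
A(v)=\begin{pmatrix}-\varepsilon-v_1-v_3&0\\ v_1&-1-v_2-v_4\end{pmatrix},\qquad
B(v)=\gamma\begin{pmatrix}0&1\\0&v_2\end{pmatrix}.
$$
The five modes are given by $v=0,Le_1,\ldots,Le_4$. The constants $\varepsilon,L>0$ will be chosen in the proof of (ii).

(i) Write $a=|x_1|$, $y=|x_2|$ and $r=v_1|f_1(x_1)|$. Almost everywhere,
$$
\dot a\le-\varepsilon a-r+\tfrac13y(t-\tau),\qquad
\dot y\le-y+r+v_2\left(\tfrac13y(t-\tau)-y\right).
$$
Define the envelope $\hat y(t)=\max_{-\tau\le s\le t}\mathrm{e}^{s-t}y(s)$, and let $\dot z=-z+r$ with $z(0)=\hat y(0)$. The functions $\mathrm{e}^tz(t)$ and $G(t)=\frac13\mathrm{e}^t\hat y(t-\tau)$ are nonnegative and nondecreasing. The function $\zeta=\mathrm{e}^t(y-z)$ satisfies $\zeta(0)\le0$ and $\dot\zeta\le v_2(G-\zeta)$, so $\zeta\le G$. Thus $\mathrm{e}^ty\le \mathrm{e}^tz+G$. Since the right side is nondecreasing,
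\begin{equation}\label{eq:env}
\hat y(t)\le z(t)+\tfrac13\hat y(t-\tau),\qquad t\ge0.
\end{equation}
It follows that
$$
\frac{d}{dt}\left(a+z+\frac23\int_{t-\tau}^t\hat y(s)\,ds\right)\le-\varepsilon a-\frac13\hat y(t).
$$
Hence $a$ and $z$ are bounded by a constant multiple of the norm of the initial history, and by (\ref{eq:env}) so is $\hat y$. Moreover, $a$ and $\hat y$ are integrable on $[0,\infty)$. As $\dot x$ is bounded, $x(t)\to0$.

(ii) Choose an integer $q\ge8\gamma^{-2}(4+12d/\gamma)$, put $\tau=3q$, and take $J$ from Lemma \ref{lem:box}. Choose $\varepsilon,\eta>0$ with
\begin{equation}\label{eq:small}
\eta\le\gamma/8,\qquad \varepsilon(7+12d/\gamma)+\eta\le1/\tau .
\end{equation}

Call $x$ a \emph{relaxed solution} if $\dot x=A(v)x+B(v)x(t-\tau)$ for a measurable $v(t)\ge0$ with $\mathbf 1^Tv\le L$. On a bounded interval, such a $v$ is a weak-$*$ limit of switching signals $v^j$. The integrals
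$$
\int_0^t\left[(A(v^j)-A(v))x(s)+(B(v^j)-B(v))x(s-\tau)\right]ds
$$
then tend to zero uniformly. By Gronwall's inequality, the solutions for $v^j$ with the same initial history tend uniformly to $x$. Therefore (\ref{eq:dec}) extends to relaxed solutions.

Now let $x\gg0$ be continuous and piecewise polynomial on $[-\tau,4\tau]$, and write $u(t)=x_2(t-\tau)$. Suppose there is a bounded measurable $r\ge0$ such that, for almost every $t\in[0,4\tau]$,
\begin{gather}
\dot x_1+\varepsilon x_1+r\le\gamma u,\label{eq:sub1}\\
\dot x_2+x_2\le r\quad\mbox{or}\quad \gamma u-x_2\ge\gamma/8.\label{eq:sub2}
\end{gather}
Then $x$ is a relaxed solution for all large $L$. Indeed, take $v_1=r/x_1$. Let $v_2$ be a large constant where the second alternative in (\ref{eq:sub2}) holds, and zero elsewhere. Bounded $v_3,v_4\ge0$ then absorb the slack in the two equations.

Divide each interval $I_j=[(j-1)\tau,j\tau]$, $0\le j\le4$, into $q$ blocks of length $3$, and the middle third of each block into $J$ equal slots. For $b\in\{0,1\}^{q\times J}$, let $y_b$ have a triangular pulse of height $1$ on slot $j$ of block $i$ whenever $b_{ij}=1$, and vanish elsewhere. Let $\phi_b$ be the history whose first component falls linearly from $5$ to $4$ and whose second component is $\eta+y_b$.

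Suppose that all rows of $b$, and at most $d$ rows of $b'$, are nonzero. We construct a relaxed solution leading from $\phi_b$ to $\phi_{b'}$. Put $x_2=\eta+y$, where $y$ is zero except as follows.
\begin{itemize}
\item On $I_0$, $y=y_b$. On $I_4$, $y$ is the translate of $y_{b'}$.
\item In each block of $I_1$, select one pulse of $y(t-\tau)$. While this pulse climbs from $1/2$ to $1$, $y$ rises linearly from $0$ to $\gamma/4$. It then falls linearly to $0$ in unit time, staying within the block.
\item In each block of $I_3$ that corresponds to a nonzero row of $b'$, $y$ rises linearly to $3/\gamma$, stays constant, and falls linearly to $0$, each for unit time.
\end{itemize}
Let $r_0=6/\gamma$ on the first two thirds of these blocks of $I_3$, and $r_0=0$ elsewhere. Put $r=\eta+r_0$. The second alternative in (\ref{eq:sub2}) holds on the rising parts in $I_1$ and on the pulses in $I_4$. The first holds everywhere else.

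We have $Q:=\int r_0\le12d/\gamma$ and $\gamma\int_{I_1}y\ge q\gamma^2/8\ge4+Q$. Choose $\kappa\in(0,1]$ with $\kappa\gamma\int_{I_1}y=4+Q$, and define
$$
x_1(0)=4,\qquad \dot x_1=-1/\tau-r_0+\kappa\gamma\,y(t-\tau)\chi_{I_2}(t),
$$
where $\chi_{I_2}$ is the indicator of $I_2$. Then $2\le x_1\le7+Q$, so (\ref{eq:small}) gives (\ref{eq:sub1}). On $I_4$, $x_1$ falls linearly from $5$ to $4$. The history at time $4\tau$ is therefore $\phi_{b'}$.

There are finitely many pairs $b,b'$, so one value of $L$ serves for all of them. Any L-K functional then satisfies $V(\phi_{b'})<V(\phi_b)$ for all these pairs. However, each value $\phi_b(\theta)$ depends on at most one entry of $b$. The arrays of Lemma \ref{lem:box} thus give $d$-equivalent histories, and by (\ref{eq:equiv}) $V$ cannot have order $d$.

\textbf{Remark:} Part (i) concerns a prescribed finite sector. We do not assert stability for all admissible nonlinearities. This distinction does not arise in discrete time.

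\section{Switched Difference Systems with Time-Delay}
\label{sec:dt}

We call a difference system \emph{stable} for a given delay if the origin is globally asymptotically stable for all switching signals and all admissible $f$. The modulus of a solution is dominated by a solution of the linear system, so it suffices to check the linear system with nonnegative initial data. The system has \emph{margin $\lambda$} if it is stable after all its matrices are multiplied by $\lambda$.

We use the following standard fact \cite{J}. If every infinite product formed from finitely many matrices $T_s$ tends to zero, then the products of length $k$ have norm at most $C\theta_0^k$, for some $C$ and $\theta_0<1$. For nonnegative $T_s$ and $\theta_0<\theta<1$, put
\begin{equation}\label{eq:norm}
\|X\|=\max_{k\ge0}\ \max_{s_1,\ldots,s_k}\ \theta^{-k}\,\mathbf 1^TT_{s_k}\cdots T_{s_1}|X|.
\end{equation}
Only finitely many $k$ matter, so this norm is piecewise linear. It is monotone in $|X|$ and satisfies $\|T_sX\|\le\theta\|X\|$.

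\subsection{A Single Delay}

Throughout this subsection $M=m+1$. Let $\lambda_d>1$ be the root of
$$
\lambda^{-1}+\lambda^{-d}=1 .
$$
Since $(1+1/d)^d\le d+1$, we have $\lambda_d\le(d+1)^{1/d}$. We begin with a converse theorem whose constant depends neither on the dimension nor on the delay.

\begin{theorem}\label{thm:upper}
Suppose that (\ref{eq:dt}) has margin $\lambda_d$ for the delay $m$. Then there are a piecewise linear norm $V$ of order $d$ and $\theta<1$ such that $V(x_{k+1})\le\theta V(x_k)$ in every mode and for every admissible $f$.
\end{theorem}

\textbf{Proof:}
Put $\lambda=\lambda_d$ and write histories in blocks as $X=(X_0,\ldots,X_m)$. Let $\|\cdot\|$ be the norm (\ref{eq:norm}) for the maps
$$
T_sX=(\lambda A^{(s)}X_0+\lambda B^{(s)}X_m,\,X_0,\ldots,X_{m-1}).
$$
If $d\ge M$, take $V=\|\cdot\|$. Otherwise define diagonal maps $D_0,\ldots,D_M$ as follows. For $c\le i<c+d$, the map $D_c$ multiplies block $i$ by $\lambda^{c-i}$ if $i<M$, and multiplies block $i-M$ by $\lambda^{c-i+1}$ if $i\ge M$. It annihilates the other blocks. Note that $D_M=\lambda D_0$. Then
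$$
V(X)=\sum_{c=1}^{M}\|D_cX\|
$$
is a piecewise linear norm of order $d$.

By monotonicity, it suffices to consider $X\ge0$ and its successor $X^+$ in mode $s$ of the linear system. We claim that, for $0\le c<M$,
\begin{equation}\label{eq:window}
D_{c+1}X^+\le
\begin{cases}
T_sD_cX,& c\ne M-d,\\
T_sD_cX+\lambda^{1-d}T_sD_0X,& c=M-d.
\end{cases}
\end{equation}
This holds in every block $i\ge1$, because the weight of block $i$ in $D_{c+1}$ equals the weight of block $i-1$ in $D_c$. Block $0$ of the left side vanishes if $c<M-d$, and otherwise equals
$$
\lambda^{c+2-M}(A^{(s)}X_0+B^{(s)}X_m).
$$
If $c>M-d$, then $D_c$ gives the weight $\lambda^{c+1-M}$ to both $X_0$ and $X_m$, and we have equality. If $c=M-d$, only the term $\lambda^{2-d}A^{(s)}X_0$ is missing from $T_sD_cX$. This term is at most block $0$ of $\lambda^{1-d}T_sD_0X$, which proves (\ref{eq:window}).

Taking norms, summing over $c$ and using $1+\lambda^{1-d}=\lambda$, we obtain
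$$
V(X^+)\le\theta\left(\sum_{c=1}^{M-1}\|D_cX\|+(1+\lambda^{1-d})\|D_0X\|\right)=\theta V(X).
$$

We next show that Theorem \ref{thm:upper} is optimal up to a constant in the exponent. The logarithmic factor in the lower bound comes from the following lemma.

\begin{lemma}\label{lem:paths}
Let $K,R$ be positive integers, $H=2^K$ and $W=KR+1$. There is a probability distribution $\pi$ on the nondecreasing sequences $P=(P_0,\ldots,P_{H-1})$ in $\{1,\ldots,W\}$ such that, for any sets $S_0,\ldots,S_{H-1}$ of size at most $d$,
$$
\pi\{P:\ P_r\in S_r\mbox{ for all }r\}\le2^{d/R}(3/4)^K .
$$
\end{lemma}

\textbf{Proof:}
Identify $0,\ldots,H-1$ with binary words of length $K$, most significant digit first. Write $u\preceq t$ if $u$ is a prefix of $t$, and let $Z_j=\{(j-1)R+1,\ldots,jR\}$. Choose $t\in\{0,\ldots,H-1\}$ and $c_j\in Z_j$, $1\le j\le K$, uniformly and independently. For $r<t$, put $P_r=c_j$, where $j$ is the first position at which $r$ and $t$ differ. For $r\ge t$, put $P_r=W$. This sequence is nondecreasing.

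For a word $u$ of length $j-1<K$, let $\beta_u$ be the fraction of $Z_j$ that lies in $S_r$ for all $r$ with $u0\preceq r$. If $u1\preceq t$, then $P_r=c_j$ for all these $r$. Given $t$, the event in question therefore has probability at most $\prod_{u1\preceq t}\beta_u$. On the other hand, the $Z_j$ are disjoint and $|S_t|\le d$, so $\sum_{u0\preceq t}\beta_u\le d/R$. The required probability is thus at most
$$
2^{d/R}\ \EE\left[\prod_{u1\preceq t}\beta_u\prod_{u0\preceq t}2^{-\beta_u}\right].
$$
Average over the digits of $t$, from the last to the first. Each digit contributes a factor of at most $\max_{0\le\beta\le1}(\beta+2^{-\beta})/2=3/4$.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a system (\ref{eq:dt}) that has margin $(d+1)^{1/(55d)}$ for every delay $m\ge0$, but has no L-K functional of order $d$ for any delay $m\ge6d$.
\end{theorem}

The system sends mass from one coordinate along the paths of Lemma \ref{lem:paths} and collects it again. The mass is labelled with values of polynomials, as in Shamir's secret sharing scheme \cite{Sh}. Dispatch and collection use polynomials of different degrees, so mass is lost. A functional of order $d$ cannot detect the difference in degree.

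\textbf{Proof:}
Apply Lemma \ref{lem:paths} with $K=\lceil\log_2(d+1)\rceil$ and $R=\lceil5d/K\rceil$. Then $H\le2d$ and $W\le5d+K\le6d$. Since $(3/4)^5<1/4$, the bound in the lemma satisfies
\begin{equation}\label{eq:F}
F:=2^{d/R}(3/4)^K<2^{-K/5}\le(d+1)^{-1/5}.
\end{equation}
To each $P$ in the support of $\pi$ assign the word
$$
\mathsf A^{P_0}\,\mathsf{BB}\,\mathsf A^{P_1-P_0}\,\mathsf{BB}\cdots
\mathsf A^{P_{H-1}-P_{H-2}}\,\mathsf{BB}\,\mathsf A^{W+1-P_{H-1}},
$$
read from left to right. It begins and ends with $\mathsf A$. It has $W+1$ letters $\mathsf A$ and $2H$ letters $\mathsf B$, so its length is $L=W+1+2H\le11d$.

\emph{The system.} Let $\FF$ be a prime field with more than $W$ elements. For a tuple $p=(p_0,\ldots,p_{H-1})$ of polynomials over $\FF$, put
$$
p[P]=(p_0(P_0),\ldots,p_{H-1}(P_{H-1}))\in\FF^H .
$$
The coordinates are indexed by a symbol $o$ and by the triples $(P,j,w)$ with $1\le j<L$ and $w\in\FF^H$. A mode is a pair $s=(p,p')$ of tuples in which each $p_r$ has degree less than $d$ (or is zero) and each $p'_r$ is monic of degree $d$. Define
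$$
A^{(s)}e_o=\sum_P\pi(P)\,e_{(P,1,p[P])},\qquad
A^{(s)}e_{(P,L-1,p'[P])}=e_o .
$$
For $j\le L-2$, let $e_{(P,j,w)}$ be mapped to $e_{(P,j+1,w)}$ by $A^{(s)}$ or by $B^{(s)}$, according as letter $j+1$ of the word of $P$ is $\mathsf A$ or $\mathsf B$. All remaining columns of both matrices are zero.

If the first $j$ letters of the word of $P$ include $a$ letters $\mathsf A$ and $b$ letters $\mathsf B$, put $t_{P,j}=a+bM$. The total time $t_*=t_{P,L}=W+1+2HM$ does not depend on $P$, and $t_{P,L-1}=t_*-1$.

\emph{The margin.} Consider the linear system with its matrices multiplied by $\lambda=(d+1)^{1/(55d)}$, for any $m\ge0$. Fix $k\ge0$. Let $p$ be the first component of $\sigma(k)$, and $p'$ the second component of $\sigma(k+t_*-1)$. At time $k+t_{P,j}$, coordinate $(P,j,w)$ equals $\lambda^j\pi(P)x_o(k)$ if $w=p[P]$, and is zero otherwise. Hence
$$
x_o(k+t_*)=\lambda^L\,\pi\{P:\ p[P]=p'[P]\}\;x_o(k).
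$$
The equality $p[P]=p'[P]$ says that each $P_r$ is a root of $p'_r-p_r$, and this polynomial has at most $d$ roots. By Lemma \ref{lem:paths} and (\ref{eq:F}), the multiplier is at most $\lambda^LF<1$. Thus $x_o$ decays exponentially, and so do all the other coordinates.

\emph{Non-existence.} Let $m\ge6d$, so that $M>W$. Suppose that $V$ is an L-K functional of order $d$ for the unscaled system. For any tuple $p$ of polynomials, put $x^p(0)=e_o$, $x^p(k)=0$ for $k<0$, and
$$
x^p(k)=\sum_{(P,j):\ t_{P,j}=k}\pi(P)\,e_{(P,j,p[P])},\qquad 0<k<t_* .
$$
For $1\le k\le t_*-2$, the step from $k$ to $k+1$ obeys the linear system in every mode. Let $Y_r(p)$ be the history of $x^p$ at time $(2r+2)M-1$, for $0\le r<H$. Then
\begin{equation}\label{eq:chain1}
V(Y_r(p))\ge V(Y_{r+1}(p)),\qquad 0\le r<H-1 .
\end{equation}

Now let $(p,p')$ be a mode. Continue $x^{p'}$ by using this mode at times $t_*-1$ and $t_*$. Then $x(t_*)=e_o$. The other entries of the history at time $t_*$ involve only triples whose remaining letters are all $\mathsf A$, so every $B^{(s)}$ annihilates them. The solution therefore proceeds as $x^p(k-t_*)$. Since $e_o\ne0$,
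\begin{equation}\label{eq:chain2}
V(Y_{H-1}(p'))>V(Y_0(p)).
\end{equation}

For $0\le r\le H$, let $\EE_r$ denote expectation over tuples $p$ with independent components, where $p_i$ is a uniform monic polynomial of degree $d$ for $i<r$, and a uniform polynomial of degree less than $d$ for $i\ge r$. The entries of $Y_r(p)$ are
$$
x^p((2r+1)M+a)=\sum_{P:\ P_r=a}\pi(P)\,e_{(P,\,a+2r+1,\,p[P])},\qquad 0\le a<M.
$$
Such an entry vanishes unless $1\le a\le W$, and it depends on $p_r$ only through $p_r(a)$. By interpolation, the values of $p_r$ at $d$ or fewer distinct points are independent and uniform under both of its distributions. So (\ref{eq:equiv}) gives
$$
v_r:=\EE_rV(Y_r(p))=\EE_{r+1}V(Y_r(p)),\qquad 0\le r<H.
$$
Averaging (\ref{eq:chain1}) and (\ref{eq:chain2}), we obtain $v_0\ge v_1\ge\cdots\ge v_{H-1}>v_0$, a contradiction.

Theorems \ref{thm:upper} and \ref{thm:lower} together give the following result.

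\begin{corollary}\label{cor:order}
Let $d(\varepsilon)$ be the least $d$ such that every system (\ref{eq:dt}) with margin $1+\varepsilon$, in any dimension and for any delay, has an L-K functional of order $d$. Then
$$
d(\varepsilon)=\Theta\left(\frac1\varepsilon\log\frac1\varepsilon\right)\qquad\mbox{as }\varepsilon\to0 .
$$
The same estimate holds if only systems that have margin $1+\varepsilon$ for all delays are considered.
\end{corollary}

\textbf{Remark:} Theorem \ref{thm:lower} also excludes mode-dependent functionals $V_{\sigma(k)}(x_k)$, such as those of \cite{AM17}, when every $V_s$ has order $d$. The mode used at the instants when the histories $Y_r(p)$ occur is immaterial. We may therefore fix it to be $s$ and apply the argument to $V_s$.

\subsection{Several Delays}

For order one, the factor can be found exactly for any number $l\ge1$ of delays. Consider
\begin{equation}\label{eq:mult}
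x(k+1)=\sum_{j=0}^lB_j^{(\sigma)}f(x(k-m_j)),\qquad 0=m_0<m_1<\cdots<m_l=m,
\end{equation}
with nonnegative matrices. The condition of \cite[Theorem 5.2]{AM} asks for $\nu\gg0$ with
\begin{equation}\label{eq:AMmult}
(B_0^{(r_0)}+\cdots+B_l^{(r_l)}-I)^T\nu\ll0\quad\mbox{for all } r_0,\ldots,r_l .
\end{equation}

\begin{theorem}\label{thm:mult}
\begin{itemize}
\item[(i)] If (\ref{eq:mult}) has margin $l+1$, then it has an L-K functional of order one. For each $\lambda<l+1$ there is a system, of dimension depending on $\lambda$ and $l$, that for every choice of delays has margin $\lambda$ and no L-K functional of order one.
\item[(ii)] If (\ref{eq:mult}) has margin $n(l+1)$, then (\ref{eq:AMmult}) is feasible. For each $n$ and each $\lambda<n(l+1)$ there is a system in $\RR^n$ with margin $\lambda$ for all delays for which (\ref{eq:AMmult}) is infeasible.
\end{itemize}
\end{theorem}

\textbf{Proof:}
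Put $q=l+1$ and suppose that the system has margin $\lambda$. Start the scaled linear system from $x(0)\ge0$, with earlier values zero. Given $(j_1,s_1),\ldots,(j_k,s_k)$, put $t_0=0$, $t_i=t_{i-1}+m_{j_i}+1$ and $\sigma(t_i-1)=s_i$. Then
$$
x(t_k)\ge\lambda^kB_{j_k}^{(s_k)}\cdots B_{j_1}^{(s_1)}x(0).
$$
Hence all infinite products of the matrices $\lambda B_j^{(s)}$ tend to zero. By (\ref{eq:norm}), there is a monotone norm on $\RR^n$ with $\|B_j^{(s)}x\|\le(\theta/\lambda)\|x\|$, where $\theta<1$.

If $\lambda=q$, the functional $V=\sum_{j=0}^l\sum_{i=0}^{m_j}\|x(k-i)\|$ satisfies
$$
\Delta V=q\|x(k+1)\|-\sum_{j=0}^l\|x(k-m_j)\|\le-(1-\theta)\sum_{j=0}^l\|x(k-m_j)\| .
$$
If $\lambda=nq$, put $\nu_i=\|e_i\|$. Monotonicity gives $\nu^Ty\le n\|y\|$ for $y\ge0$. Thus $\nu^TB_j^{(s)}e_i\le\theta\nu_i/q$, and (\ref{eq:AMmult}) holds.

For the example in (i), fix an integer $L$ and index both the coordinates and the modes by $(\mathbb Z/q\mathbb Z)^L$. Define permutations $g_0,\ldots,g_l$ of this set, and matrices, by
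$$
g_j(h_1,\ldots,h_L)=(h_2,\ldots,h_L,h_1+j),\qquad B_j^{(s)}=q^{-1}e_se_{g_j^{-1}s}^T .
$$
Note that $g_{j_L}\cdots g_{j_1}h=h+(j_1,\ldots,j_L)$, and that $x(k)$ has at most one nonzero entry for $k\ge1$.

Scale the linear system by $\lambda<q$. For $k>L(m+1)$, expand $x(k)$ by using the recursion $L$ times. This gives one term for each word $(j_1,\ldots,j_L)$, and that term involves the state at time $k-\sum_i(m_{j_i}+1)$. It vanishes unless this state has a nonzero entry at a position $h$ with $h+(j_1,\ldots,j_L)=\sigma(k-1)$. All rearrangements of a word involve the same state, so at most one of them contributes. There are at most $(L+1)^l$ classes of rearrangements, whence
$$
\|x(k)\|_1\le(L+1)^l(\lambda/q)^L\max_{k-L(m+1)\le i<k}\|x(i)\|_1 .
$$
For large $L$ the coefficient is less than one, whatever the delays.

In the unscaled system, choose $s$ uniformly. Take the history with $x(k-m_j)=e_{g_j^{-1}s}$ for each $j$ and with all other entries equal to $e_s$. Mode $s$ gives $x(k+1)=e_s$. Both before and after this step, each entry of the history is a uniformly distributed basis vector. The two histories are therefore $1$-equivalent, and (\ref{eq:equiv}) excludes an L-K functional of order one.

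For the example in (ii), take modes $s=(j,i)$ in which $B_j^{(s)}=(nq)^{-1}\mathbf 1e_i^T$ and the other matrices are zero. The maximum norm shows that this system has every margin $\lambda<nq$. Given $\nu\gg0$, choose $i$ with $\nu_i$ least and put $r_j=(j,i)$. Entry $i$ on the left side of (\ref{eq:AMmult}) is then $n^{-1}\mathbf 1^T\nu-\nu_i\ge0$.

\textbf{Remark:} The factor $n$ in (ii) is familiar from the joint spectral radius of nonnegative matrices \cite{BN}. Part (i) shows that it is the only part of the worst-case loss that a better choice of summands can remove. The factor $l+1$, which reflects the independent indices in (\ref{eq:AMmult}), remains for common functionals of order one.

\section{Difference Systems on the Boundary of the Linear Condition}
\label{sec:bd}

The systems of Theorem \ref{thm:lower} grow with $d$. Our last example is fixed, and it satisfies (\ref{eq:AM}) with $\le$ in place of $\ll$.

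\begin{theorem}\label{thm:fixed}
There is a system (\ref{eq:dt}) with $n=8$ and $(A^{(s)}+B^{(r)}-I)^T\mathbf 1\le0$ for all $s,r$ that is stable for every delay $m\ge0$, but has no L-K functional of order $m-1$ for any delay $m\ge2$. In particular, its polynomial L-K functionals have degree at least $m$.
\end{theorem}

\textbf{Proof:}
Index the coordinates by three symbols of the first type, $*,0,1$, and five of the second type, namely $\#$ and the pairs $(p,b)$ of bits. Consider the following rules, where $p,b,c$ are bits and addition is modulo $2$:
$$
\begin{array}{ccc}
\mbox{previous symbol }\alpha&\mbox{delayed symbol }\beta&\mbox{new symbol }\omega\\ \hline
0\mbox{ or }1& * &\#\\
\#& b&(b,b+1)\\
(p,c)& b&(p+b,b)\\
(0,c)&\#& *\\
{*},\ 0\mbox{ or }1&(p,b)& b
\end{array}
$$
Each triple $(\alpha,\beta,\omega)$ in the table is a mode, with $A=\frac12e_\omega e_\alpha^T$ and $B=\frac12e_\omega e_\beta^T$. All column sums are at most $1/2$, which gives the stated inequality.

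Put $M=m+1$. We claim that there is no sequence of symbols $\omega(k)$ for which $(\omega(k-1),\omega(k-M),\omega(k))$ is a rule for all large $k$. In such a sequence, $\omega(k)$ and $\omega(k-M)$ have different types, so the type changes infinitely often. By the table, blocks $*\,b_1\cdots b_j\,\#$ with $j\ge1$ then occur arbitrarily late. After $M$ steps, such a block becomes
$$
\#\,(p_1,b_1+1)\,(p_2,b_2)\cdots(p_j,b_j)\,*,\qquad p_i=b_1+\cdots+b_i,
$$
and the fourth rule forces $p_j=0$. After $M$ further steps it becomes $*\,(b_1+1)\,b_2\cdots b_j\,\#$. The bits of this block must also have even sum, which is impossible. This proves the claim.

A nonnegative solution of the linear system has the form $x(k)=\xi(k)e_{\omega(k)}$ for $k\ge1$, where $\omega(k)$ is the new symbol of the mode $\sigma(k-1)$. For $k>M$,
$$
\xi(k)\le\tfrac12\xi(k-1)+\tfrac12\xi(k-M),
$$
so the maximum of $\xi$ over the history does not increase. By the claim, at least one of the two terms is absent for infinitely many $k$. If $\mu$ is the maximum just before such a $k$, induction gives $\xi(k+i)\le(1-2^{-i-1})\mu$. After $M$ steps the maximum is therefore at most $(1-2^{-M})\mu$. Hence the system is stable.

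Finally, start from the history of basis vectors that spells $*\,b_1\cdots b_m$, oldest entry first, where $b$ is uniform among the words of even sum. The rules can be followed for $2M$ steps, and they lead to the history $*\,(b_1+1)\,b_2\cdots b_m$. Its bits are uniform among the words of odd sum. The two random histories are $(m-1)$-equivalent, so (\ref{eq:equiv}) excludes an L-K functional of order $m-1$.

\section{Conclusions}

We have bounded what can be gained by refining the functionals of \cite{AM}. In discrete time, allowing arbitrary summands reduces the worst-case loss from $n(l+1)$ to $l+1$, and no smaller factor is valid in all dimensions. For one delay, terms that couple $d$ states reduce it to $(d+1)^{\Theta(1/d)}$, and a fixed stable system may need an order as large as its delay. In continuous time, no fixed order gives a bounded loss in the gain of the delayed term, even for planar linear systems. We have not determined the best constant in the exponent, or the smallest dimensions in which the lower bounds of Theorems \ref{thm:lower} and \ref{thm:mult}(i) occur.

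\end{document}
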